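# A Counting Proof of Convergence for Convex-Regularized Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularization lets Monte-Carlo Tree Search (MCTS) derive its backup and its sampling policy from a single convex conjugate. The main theorem of Dam, D'Eramo, Peters and Pajarinen (2021) states that the resulting algorithm, E3W, finds the regularized value and the best root action at a nearly exponential rate. In this paper, we replace its proof by one lemma about a single path of the tree and a pigeonhole count. First, for regularizers whose policies have full support, we obtain the theorem at every depth, with unbounded sub-Gaussian evaluations and the better rate $\exp(-ct/\log t)$. Second, for all remaining regularizers, including Tsallis entropy, the same argument gives $\exp(-ct/\log^D t)$ at depth $D$. Finally, we show that this exponent is exact, so the published statement is false for those regularizers in deep trees. Our proof therefore covers exactly the regularizers and depths for which the published statement is true, and gives the optimal replacement in all other cases.

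## 1. Introduction

Monte-Carlo Tree Search (MCTS) plans by growing a tree from simulated trajectories. Its accuracy depends on how the simulations are spread over the tree, which in turn depends on the estimates they have already produced. This feedback is the main obstacle to its analysis. Xiao et al. (2019) proposed softmax backups and softmax sampling, and Dam et al. (2021) extended their method to an arbitrary strongly convex regularizer. The central result of the latter paper, its Theorems 1 and 2, asserts that after $t$ simulations

$$
\mathbb P\big(|V_t(s_0)-V^*_\Omega(s_0)|>\epsilon\big)\le C\exp\Big\{-\frac{t\epsilon}{\hat C\sigma\log^2(2+t)}\Big\},\tag{A}
$$

and that, for large $t$, the returned action satisfies

$$
\mathbb P(a_t\ne a^*)\le Ct\exp\Big\{-\frac{t}{\hat C\sigma\log^3t}\Big\}.\tag{B}
$$

The published argument uses five lemmas. It compares the visit counts with those of the optimal regularized policy, and carries tail bounds up the tree by induction. The simplest related proof we know, by Painter et al. (2023), also transfers tail bounds level by level. It needs a constant lower bound on all action probabilities, which is unavailable for sparse policies or unbounded evaluations.

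In this paper, we avoid both the comparison with the optimal policy and the induction on tail bounds. Call a node *young* until it has $n$ visits. If some leaf is young and the non-young leaves are accurate, the next simulation has a fair chance of ending at a young node. Only $n$ simulations per node can end in this way, so soon no leaf is young. The only concentration tools needed are the inequalities of Markov and Ville.

The statement itself needs a correction. For full-support regularizers, we prove (A) and (B) at every depth. For the others, we prove (A) when $D\le2$ and (B) when $D\le3$, and **we give a counterexample at every greater depth**. The separate regret and bias analyses of Dam et al. are not considered here.

## 2. Preliminaries

### 2.1 Markov Decision Processes

We work in the setting of the proofs of Dam et al.: a finite-horizon decision process unfolded into a tree, with noisy evaluations at the leaves. The tree has root $s_0$, depth $D\ge1$, and $S$ nodes. Each internal node $s$ has $K\ge2$ actions. Action $a$ gives reward $r(s,a)$ and leads to the child $sa$. The discount factor is $\gamma\in[0,1]$.

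Each leaf $z$ has its own independent sequence of i.i.d. evaluations, with mean $\mu_z$. These are $\sigma^2$-sub-Gaussian:

$$
\mathbb E\,e^{\theta(X-\mu_z)}\le e^{\theta^2\sigma^2/2}\qquad(\theta\in\mathbb R).
$$

### 2.2 Monte-Carlo Tree Search

All action values $Q(s,a)$ and counts $N(s,a)$ start at zero, and $N(s)=\sum_aN(s,a)$. A simulation has three steps.

1. **Selection and expansion:** descend from the root with the tree policy, stopping on arrival at a leaf or after taking a previously untried edge.
2. **Evaluation:** at a leaf $z$, draw its next evaluation and let $V(z)$ be the average of those drawn so far. At a new internal node $s$, let $V(s)$ be an arbitrary estimate, such as a rollout return.
3. **Backup:** update the counts and values along the path, from the bottom up.

Our proofs also apply if every simulation continues to depth $D$.

## 3. Regularized Monte-Carlo Tree Search

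### 3.1 Legendre-Fenchel transform

Let $\Omega$ be a continuous, strongly convex function on the simplex $\Pi$ of distributions over actions, and let $\tau>0$. Define

$$
\Omega^*(q)=\max_{\pi\in\Pi}\{\langle\pi,q\rangle-\tau\Omega(\pi)\},\qquad \omega=\tau\max_\Pi|\Omega|,
$$

and write $\nabla\Omega^*(q)$ for the unique maximizer. We say that $\Omega$ has **full support** if $\nabla\Omega^*(q)_a>0$ for all $q$ and $a$. Otherwise we call it **sparse**.

**Proposition 1.**

- (a) $|\Omega^*(q)-\Omega^*(q')|\le\|q-q'\|_\infty$.
- (b) $\nabla\Omega^*$ is continuous.
- (c) If $\nabla\Omega^*(q)_a\ge1/K$, then $|\Omega^*(q)-q_a|\le(2K+1)\omega$.

Parts (a) and (b) are standard (Mensch and Blondel, 2018; Geist et al., 2019). All proofs, including these, are in Appendix A.

### 3.2 Regularized backup and tree policy

For each edge $(s,a)$ of the simulated path, E3W sets

$$
Q(s,a)=r(s,a)+\gamma V(sa),\qquad V(s)=\Omega^*(Q(s,\cdot)).\tag{1}
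$$

Thus, between simulations, both equations hold for every tried edge. Given an exploration parameter $\eta>0$, the tree policy is

$$
\pi(a|s)=(1-\lambda_s)\nabla\Omega^*(Q(s,\cdot))_a+\frac{\lambda_s}{K},\qquad
\lambda_s=\min\Big\{1,\frac{\eta K}{\log(1+N(s))}\Big\}.\tag{2}
$$

The truncation makes (2) a distribution, and $\lambda_s=1$ when $N(s)=0$. During the first $t$ simulations, every action has probability at least

$$
\eta_t=\min\Big\{\frac1K,\frac{\eta}{\log(1+t)}\Big\}.
$$

We write $Q_t,V_t$ for the estimates after $t$ simulations. Their targets $Q^*_\Omega,V^*_\Omega$ solve (1) on the whole tree with $V^*_\Omega(z)=\mu_z$. As in the original proof, the returned action $a_t$ maximizes $Q_t(s_0,\cdot)$, and an action is optimal if it maximizes $Q^*_\Omega(s_0,\cdot)$.

### 3.3 Convergence rate to regularized objective

The rate is governed by the exponent

$$
d=\begin{cases}1&\text{if $\Omega$ has full support,}\\ D&\text{if $\Omega$ is sparse.}\end{cases}
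$$

**Theorem 1.** *There is a constant $\kappa>0$, independent of $t$ and $\epsilon$, such that for all $t\ge1$ and $\epsilon>0$,*

$$
\mathbb P\big(\|Q_t(s_0,\cdot)-Q^*_\Omega(s_0,\cdot)\|_\infty>\epsilon\big)
\le4S\exp\Big\{-\frac{\kappa\,t\,\eta_t^d}{8S}\min\Big(1,\frac{\epsilon^2}{\sigma^2}\Big)\Big\}.\tag{3}
$$

*The same bound holds for $\mathbb P(|V_t(s_0)-V^*_\Omega(s_0)|>\epsilon)$. In particular, if $d\le2$, then (A) holds for every $\epsilon>0$.*

The constants in (A) may depend on the problem and on $\epsilon$. Dependence on $\epsilon$ is unavoidable even at depth one (Appendix A.2). For full-support regularizers, however, one pair of constants works throughout the range $\sigma/\log(2+t)\le\epsilon\le\sigma\log(2+t)$.

Taking $\epsilon$ below half the action gap gives the guarantee for the returned action.

**Theorem 2.** *There is a constant $\hat C$ such that, for all $t\ge1$,*

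$$
\mathbb P(a_t\text{ is not optimal})\le4S\exp\Big\{-\frac{t}{\hat C\sigma\log^d(2+t)}\Big\}.
$$

*In particular, (B) holds if $d\le3$.*

For sparse regularizers, the power of the logarithm cannot be reduced.

**Theorem 3.** *Let $\Omega$ be sparse, $\gamma>0$ and $D\ge1$. There are a tree of depth $D$, with bounded evaluations and a unique optimal action $a^*$, and a constant $C'$ such that, for all large $t$,*

$$
\mathbb P\big(|V_t(s_0)-V^*_\Omega(s_0)|>1\ \text{ and }\ a_t\ne a^*\big)\ge\exp\Big\{-\frac{C't}{\log^Dt}\Big\}.
$$

*Hence, whatever the constants, (A) fails if $D\ge3$ and (B) fails if $D\ge4$.*

## 4. Entropy-regularization backup operators

We now specialize to the three entropies considered by Dam et al. The theorems concern a fixed $\Omega$, so relative entropy is taken with respect to a fixed positive distribution $\nu$.

| Entropy | Regularizer $\Omega(\pi)$ | Maximizer $\nabla\Omega^*(q)$ | $d$ |
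|---|---|---|---|
| Maximum | $\sum_a\pi_a\log\pi_a$ | proportional to $e^{q_a/\tau}$ | $1$ |
| Relative | $\sum_a\pi_a\log(\pi_a/\nu_a)$ | proportional to $\nu_ae^{q_a/\tau}$ | $1$ |
| Tsallis | $\frac12(\sum_a\pi_a^2-1)$ | Euclidean projection of $q/\tau$ onto $\Pi$ | $D$ |

**Corollary 1.** *For maximum and relative entropy, (A) and (B) hold at every depth, with the powers $2$ and $3$ of the logarithm reduced to $1$.*

**Corollary 2.** *For Tsallis entropy and $\gamma>0$, (A) holds on all trees of depth $D$ if and only if $D\le2$, and (B) does so if and only if $D\le3$.*

**Remarks.** The published proof loses the dependence on depth in two places. Its Lemma 3 applies a depth-one estimate to deep leaves using the visit count of an ancestor. Its induction then treats the optimal probability of each action as a positive constant, although a sparse regularizer can make it zero.

A change of schedule restores the published rates for every regularizer. Our proof for sparse $\Omega$ uses the policy only through the lower bound $\eta_t$. Replacing $\log(1+N(s))$ in (2) by $\log^{2/D}(1+N(s))$ makes $\eta_t^D$ of order $\log^{-2}t$, which gives both (A) and (B).

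## 5. Related Work

Xiao et al. (2019) introduced maximum-entropy tree search and the form of the guarantee (B). The algorithm and statements studied here are due to Dam et al. (2021), and reappear in Dam et al. (2024). Painter et al. (2023) obtain purely exponential bounds for Boltzmann policies with bounded rewards. They also allow stochastic transitions, which are outside the backup (1), and they show that the regularized and unregularized optimal actions can differ. Luong et al. (2026) use a similar backward induction for a variance-driven search with bounded rewards.

Our count of young nodes adapts the "known state" argument of Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Multiplying exploration probabilities along a path is also standard; see, for example, Kovařík and Lisý (2015). We have not found in earlier work the path in Lemma 1 that uses only one exploratory step, or the lower bound of Theorem 3.

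## 6. Conclusion

We derived the convergence of E3W by counting the simulations that end at rarely visited nodes. With a full-support regularizer, such a node can be reached with a single exploratory step, and the exponent loses one logarithm. With a sparse regularizer, exploration may be needed at all $D$ levels, and the loss of $D$ logarithms is unavoidable.

## A. Proofs

Section A.1 contains the whole convergence proof. Section A.2 contains the counterexamples and is not needed for it. We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_mM_m\ge x)\le1/x$ for every $x>0$.

### A.1 Convergence

**Proof of Proposition 1.** (a) At every $\pi$, the two objectives differ by at most $\|q-q'\|_\infty$.

(b) If $q_j\to q$, every limit point of the corresponding maximizers is a maximizer at $q$. Compactness and uniqueness give convergence.

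(c) Put $m=\max_aq_a$ and $\pi=\nabla\Omega^*(q)$. Comparing with a vertex of $\Pi$ gives

$$
m-\omega\le\Omega^*(q)\le\langle\pi,q\rangle+\omega\le m+\omega.\tag{4}
$$

Hence $\pi_a(m-q_a)\le m-\langle\pi,q\rangle\le2\omega$. If $\pi_a\ge1/K$, then $0\le m-q_a\le2K\omega$, and (4) gives the claim. ∎

Fix integers $t,n\ge1$, and call a node **young** while it has been visited fewer than $n$ times.

**Lemma 1.** *There is $\kappa>0$, independent of $t$ and $n$, with the following property. Suppose that, just before one of the first $t$ simulations,*

> **(H)** *some leaf is young, and every non-young leaf $z$ satisfies $|V(z)-\mu_z|\le\sigma$.*

*Then, conditionally on the past, that simulation ends at a young node with probability at least $\kappa\eta_t^d$.*

**Proof.** A simulation that takes an untried edge ends at an unvisited node, which is young. It therefore suffices to find a root-to-leaf path whose action probabilities have product at least $\kappa\eta_t^d$, and which contains an untried edge or ends at a young leaf.

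The path to a young leaf has product at least $\eta_t^D$. This settles the sparse case with $\kappa=1$.

Suppose that $\Omega$ has full support, and set

$$
b=\max|r|+(2K+1)\omega,\qquad B=\max_z|\mu_z|+\sigma+Db,\qquad c=\min_a\min_{\|q\|_\infty\le B}\nabla\Omega^*(q)_a.
$$

By continuity and compactness, $0<c\le1/K$. Take $\kappa=c^D$. By (2), every action has probability at least $c$ at a node where $\|Q(s,\cdot)\|_\infty\le B$. If this bound holds along the whole path to a young leaf, that path suffices.

Otherwise, follow that path to the first node $s$ having an action $a$ with $|Q(s,a)|>B$. Take $a$, and from then on always take an action of largest weight under $\nabla\Omega^*$. The steps before $a$ have probability at least $c$, the step $a$ at least $\eta_t$, and the later steps at least $1/K\ge c$. The product is at least $\kappa\eta_t$.

If this new path contains an untried edge, we are done. If not, (1) holds along it. By Proposition 1(c), from $(s,a)$ onward, $|Q|$ drops by at most $b$ from one edge to the next. On the last edge, $|Q|\le b+|V(z)|$, where $z$ is the final leaf. There are at most $D$ edges, so

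$$
|V(z)|>B-Db\ge|\mu_z|+\sigma.
$$

By (H), the leaf $z$ is young. ∎

**Proof of Theorem 1.** Set

$$
p=\kappa\eta_t^d,\qquad\delta=\min(1,\epsilon/\sigma),\qquad n=\Big\lfloor\frac{tp}{4S}\Big\rfloor.
$$

If $n=0$, the right side of (3) exceeds $1$, so assume $n\ge1$.

*Non-young leaves are accurate.* Let $G$ be the event that, for every leaf $z$ and every $m\ge n$, the average of the first $m$ evaluations of $z$ is within $\delta\sigma$ of $\mu_z$. If $Y_m$ is their centered sum, both processes $\exp(\pm\delta Y_m/\sigma-m\delta^2/2)$ are nonnegative supermartingales starting at $1$. A violation at some $m\ge n$ makes one of them exceed $e^{n\delta^2/2}$. Ville's inequality gives

$$
\mathbb P(G^c)\le2Se^{-n\delta^2/2}.\tag{5}
$$

*No leaf stays young.* Let $I_i=1$ if simulation $i$ ends at a node that was young before it, or if (H) fails before it. Otherwise let $I_i=0$. By Lemma 1, $\mathbb P(I_i=1\mid\text{past})\ge p$ for every $i\le t$, so

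$$
\mathbb E[e^{-I_i}\mid\text{past}]\le1-(1-e^{-1})p\le e^{-p/2}.
$$

Suppose that $G$ holds and some leaf is still young after $t$ simulations. Then (H) held before each of them. At most $n$ simulations can end at a given node while it is young, so $\sum_{i\le t}I_i\le nS$. By Markov's inequality applied to $e^{-\sum_iI_i}$,

$$
\mathbb P(G\text{ and some leaf is young at time }t)\le e^{nS-tp/2}\le e^{-tp/4}.\tag{6}
$$

*From the leaves to the root.* Outside the events in (5) and (6), every leaf has been visited and has error at most $\epsilon$. Then (1) holds on the whole tree. By Proposition 1(a), backups do not increase the largest error, so all $Q_t$ and $V_t$ are within $\epsilon$ of their targets. Since $n\ge tp/(4S)-1$ and $S\ge3$, the bounds (5) and (6) sum to at most

$$
(2\sqrt e\,S+1)\,e^{-tp\delta^2/(8S)}\le4S\,e^{-tp\delta^2/(8S)}.
$$

This proves (3) and its analogue for $V_t$.

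*The form (A).* Put $x=\epsilon/\sigma$, $L=\log(2+t)>1$ and $\eta'=\min(\eta,1/K)$. Then $\eta_t\ge\eta'/L$ and $\delta^2=x/\max(x,1/x)$. For $d\le2$, we get (A) with

$$
C=4S,\qquad\hat C=\frac{8S\max(x,1/x)}{\kappa(\eta')^d}.
$$

If $d=1$ and $1/L\le x\le L$, the spare logarithm absorbs $\max(x,1/x)$, and $\hat C=8S/(\kappa\eta')$ suffices. ∎

**Proof of Theorem 2.** If all root actions are optimal, there is nothing to prove. Otherwise let $\Delta>0$ be the gap in $Q^*_\Omega(s_0,\cdot)$ between an optimal action and the best suboptimal one. When every root action value has error at most $\Delta/3$, the action $a_t$ is optimal. Apply (3) with $\epsilon=\Delta/3$ and use $\eta_t\ge\eta'/\log(2+t)$. ∎

### A.2 Sharpness

**Proof of Theorem 3.**

*The tree.* Choose $q$ and an action, labelled $1$, with $\nabla\Omega^*(q)_1=0$. Lowering $q_1$ preserves the objective at this maximizer and does not raise it elsewhere. We may therefore assume $q_1<q_a$ for all $a\ne1$. After adding a constant to all coordinates, we may also assume $\Omega^*(q)=0$. For Tsallis entropy with two actions, $q=(-\tau,0)$ is such a vector.

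Set $r(s,a)=q_a$ at every internal node. Let $s_0,s_1,\dots,s_D=z$ be the path that always takes action $1$. The leaf $z$ returns $0$ or $h$, each with probability $1/2$, and all other evaluations are $0$. The evaluations are sub-Gaussian with $\sigma=h/2$, and the estimates at all nodes are bounded.

By (4), both $Q^*_\Omega(s_0,1)$ and $V^*_\Omega(s_0)$ tend to infinity with $h$, whereas $Q^*_\Omega(s_0,a)=q_a$ for $a\ne1$. Fix $h$ so that $a^*=1$ is the unique optimal action and $V^*_\Omega(s_0)>1$.

*The bad event.* Let $E$ be the event that every edge is tried within the first $S$ simulations. For $t\ge S$, let $Z_t$ be the event that $z$ returns only zeros in the first $t$ simulations. On $E\cap Z_t$, equation (1) gives $Q_t(s,\cdot)=q$ and $V_t(s)=0$ at every internal node. The root error then exceeds $1$, and $a_t\ne1$. It remains to bound $\mathbb P(E\cap Z_t)$ from below.

*Its probability.* Let $\mathbb P_0$ be the law of the search when $z$ always returns $0$. Every action always has positive probability, so $\mathbb P_0(E)$ is a positive constant. Let $n_j$ count the simulations among $S+1,\dots,t$ that reach $s_j$.

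Work under $\mathbb P_0(\cdot\mid E)$ and fix $j<D$. At the $m$-th of these visits to $s_j$, we have $Q(s_j,\cdot)=q$ and $N(s_j)\ge m$. Action $1$ then has probability at most $\eta/\log(1+m)$. Splitting the sum at $m=\sqrt t$ gives

$$
\mathbb E_0[n_{j+1}\mid E]\le\mathbb E_0\Big[\sum_{m=1}^{n_j}\frac{\eta}{\log(1+m)}\,\Big|\,E\Big]\le2\eta\sqrt t+\frac{2\eta}{\log t}\,\mathbb E_0[n_j\mid E].
$$

Since $n_0\le t$, it follows that $\mathbb E_0[n_D\mid E]=O(t/\log^Dt)$.

A history in which $z$ is evaluated $k$ times, always with outcome $0$, has $2^{-k}$ times as much probability under $\mathbb P$ as under $\mathbb P_0$. Here $k\le S+n_D$, so Jensen's inequality yields

$$
\mathbb P(E\cap Z_t)\ge\mathbb E_0\big[\mathbf 1_E\,2^{-S-n_D}\big]\ge\mathbb P_0(E)\,2^{-S-\mathbb E_0[n_D\mid E]}\ge\exp\Big\{-\frac{C't}{\log^Dt}\Big\}
$$

for some $C'$ and all large $t$. This eventually exceeds the right side of (A) with $\epsilon=1$ when $D\ge3$, and the right side of (B) when $D\ge4$. ∎

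**The constants in (A) must depend on $\epsilon$.** Take any $\Omega$, with $D=1$, $\gamma>0$, zero rewards and standard Gaussian leaves. With probability at least $\eta_t^t$, the first $t-1$ simulations take action $2$ and the last takes action $1$. By (4), we then have $V_t(s_0)\ge\gamma X-\omega$, where $X$ is a fresh standard Gaussian. Hence

$$
\mathbb P\big(|V_t(s_0)-V^*_\Omega(s_0)|>\sqrt t\big)\ge\eta_t^t\,e^{-O(t)}=e^{-O(t\log\log t)}.
$$

With constants independent of $\epsilon$, (A) would bound this probability by $C\exp\{-t^{3/2}/(\hat C\log^2(2+t))\}$, which is smaller for large $t$.
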